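# Task-Wise Minimax Guarantees in Multi-task Offline Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning on $T$ tasks of horizon $H$, with $n$ episodes each. The action values share an encoder from a class $\Phi$ and have task-specific decoders from a class $\Psi$. Kausthubh and Bharadwaj [1] bound the task-averaged error of Multitask Fitted Q-Iteration (MFQI) in this setting. We give a variant of MFQI with a guarantee for individual tasks. Under Bellman completeness, and simultaneously for every $k$, the mean error of its $k$ worst tasks is of order

$$H\sqrt{\frac{\kappa\log(|\Psi|TH)}{n}}+\sqrt{\frac{H\lambda\log|\Phi|}{nk}}$$

from independent transitions. Trajectory data cost a further $\sqrt H$ in the second term. Here $\lambda$ is the concentrability coefficient. One can always take $\kappa=\lambda$, and $\kappa$ is of the order of the feature dimension when the true features are well conditioned. No task diversity is needed. We prove a lower bound that matches for every $k$, up to the $\log(TH)$. We also show that MFQI cannot attain this rate: its worst-task error can grow like $\sqrt T$.

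## 1 Introduction

Logged data often come from many related decision problems, with few samples for each. Sharing an encoder across these problems is a standard remedy, and MFQI [2] is its simplest value-based form. For concentrability coefficient $\lambda$, the main theorem of [1] states that the task-averaged error of MFQI has leading statistical term

$$H^2\lambda\sqrt{\frac{\log(|\Phi||\Psi|^T)}{nT}}. \tag{1}$$

We quote the logarithmic form from the appendix of [1], which is stronger than the form in its main text. Standard arguments [3, 4], applied to the class $\Phi\times\Psi^T$, reduce the factor $H^2\lambda$ to $H\sqrt\lambda$.

Even this sharper bound has two limitations. First, it controls only an average. The error allowance created by $T$ decoders can fall on a few tasks, so adding tasks can harm existing ones. Second, $\lambda$ multiplies $\log|\Psi|/n$. The bound is therefore vacuous when $n<\lambda$, however large $T$ is. We remove both limitations by changing how the encoder is selected.

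**Contributions.**

- We bound the total squared excess of the task errors over the known-encoder rate. Under completeness the bound does not depend on $T$ (Theorem 1). With concentrability as the only coverage condition, all but $O(\log|\Phi|)$ tasks individually attain the known-encoder rate.
- When the true features are well covered, $\lambda$ multiplies only the encoder term. In the task average, that term decays as $1/\sqrt{nT}$ and contains no $|\Psi|^T$. The dynamics need not have low rank.
- We determine the minimax error of the $k$ worst tasks from independent transitions, for every $k$, up to one logarithm (Theorem 2).
- We show that both limitations belong to MFQI itself and cannot be removed by a better analysis (Theorem 3).

## 2 Related Work

**Offline Reinforcement Learning.** Finite-sample bounds under concentrability and small inherent Bellman error appear in [3, 4, 5]. Realizability and concentrability alone do not suffice [6], so an approximation term of some kind is unavoidable. Xi and Xie [7] settled the horizon dependence for one discounted task by hiding the transition variances from the learner. Our lower bound uses their device.

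**Multitask and Representation Learning in RL.** Task-averaged bounds are known for supervised learning [8] and for approximate value iteration [9]. Lu et al. [10] bound the online regret summed over tasks. Guarantees for a particular task are usually derived from diversity conditions on the decoders [11].

**Model-Based Multitask RL.** Ishfaq et al. [12] study low-rank MDPs with a class of transition models. Their bound is also a task average, and it contains $\log(|\Phi||\Psi|^T)$ multiplied by an action-coverage coefficient. They allow partial coverage, so their assumptions and ours are incomparable.

**Model-Free and Value-Based Analyses.** Comparing a value function with a second regression fit of its Bellman backup is due to Antos et al. [5], and was used for model selection in [13]. Estimation through pairwise tests between neighbourhoods follows Le Cam and Birgé [14]. The failure of MFQI that we exhibit is an incidental-parameter effect in the sense of Neyman and Scott [15].

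**Summary.** For $k=T$ and $\kappa=\lambda$, our bound has the standard form. What is new relative to these works is the range $k<T$, the range $\kappa<\lambda$, and the lower bounds there.

## 3 Preliminary

**Multitask Episodic MDPs.** Task $t\in[T]$ has horizon $H$, kernels $P_h^t$ and rewards $r_h^t(s,a)\in[0,1]$. All tasks share the state space, a finite action set $\mathcal A$ and the initial state $s_1$. Policies are deterministic and may depend on the stage. Writing $x=(s,a)$, the Bellman operators are

$$\mathcal B_h^tg(x)=r_h^t(x)+\mathbb E_{s'\sim P_h^t(\cdot|x)}\max_{a'}g(s',a')\quad(h<H),\qquad \mathcal B_H^tg=r_H^t .$$

**Data.** Each task has $n=2N$ i.i.d. episodes, and the datasets of different tasks are independent. An episode contains one tuple $(x,r,s')$ per stage. At stage $h$ it has law $x\sim\mu_h^t$, $r=r_h^t(x)$, $s'\sim P_h^t(\cdot|x)$. Put $\chi=1$ if the $H$ tuples of an episode are independent, and $\chi=H$ otherwise. The second case includes trajectories of a behavior policy.

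We write $\|\cdot\|_{t,h}$ for the $L_2(\mu_h^t)$ norm. The symbols $C$, $c$ and $\lesssim$ involve only absolute constants.

### 3.1 Multitask Offline Q-Learning with Shared Representations

The candidates are $f_{\phi,w}=\langle\phi(\cdot),w\rangle$, with $\phi\in\Phi$ and $w\in\Psi$, both classes finite. We use only $|f_{\phi,w}|\le1$, which follows from the normalization in [1]. Any finite family of nonlinear decoders also has this form, with $w$ a basis vector.

Fix a reference encoder $\phi^*\in\Phi$, unknown to the learner. The approximation error of task $t$ is its inherent Bellman error

$$\mathcal E_t=\max_{h\in[H],\,\phi\in\Phi,\,v\in\Psi}\ \min_{w\in\Psi}\big\|f_{\phi^*,w}-\mathcal B_h^tf_{\phi,v}\big\|_{t,h}.$$

*Completeness* means that every $\mathcal E_t$ is zero. This quantity replaces the layer-wise approximation term of [1]. That term is a minimal population regression loss, so it also contains the variance of the labels.

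For an estimate $\hat Q_{t,h}$ with greedy policy $\hat\pi_t$, define

$$\Delta_t=\max\Big\{V_1^{*,t}(s_1)-V_1^{\hat\pi_t,t}(s_1),\ \max_a|\hat Q_{t,1}(s_1,a)-Q_1^{*,t}(s_1,a)|\Big\}.$$

Let $\Delta^{[k]}$ be the mean of the $k$ largest $\Delta_t$. Then $\Delta^{[1]}$ is the worst-task error, and $\Delta^{[T]}$ dominates the averaged first-stage error studied in [1].

### 3.2 Role of the Coverage Coefficients

Let $\mu_h^{\pi,t}$ be the stage-$h$ occupancy of $\pi$ in task $t$. We assume that

$$\lambda_t=\sup_{h,\pi}\|d\mu_h^{\pi,t}/d\mu_h^t\|_\infty<\infty .$$

The learner need not know $\lambda_t$. It may optionally be given a set $K\subseteq[T]$ and numbers $\kappa_t\ge1$ for $t\in K$ such that

$$|f_{\phi^*,w}-f_{\phi^*,w'}|\le\sqrt{\kappa_t}\,\|f_{\phi^*,w}-f_{\phi^*,w'}\|_{t,h}\quad\mu_h^t\text{-a.s., for all }h,w,w'. \tag{2}$$

For $t\notin K$ we put $\kappa_t=\lambda_t$. The choice $K=\emptyset$ adds no assumption.

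Condition (2) concerns only $\phi^*$. For example, if $\phi^*$ takes values in the unit ball of $\mathbb R^d$ and $\mathbb E_{\mu_h^t}[\phi^*\phi^{*\top}]\succeq I/(Cd)$, it holds with $\kappa_t=Cd$. In contrast, $\lambda_t\ge|\mathcal A|$ always.

## 4 Upstream Learning with Tolerant Comparisons

### 4.1 The Tolerant MFQI Algorithm

MFQI adds squared losses across tasks. A wrong encoder can therefore offset a serious error with many small gains from fitting noise. Our algorithm gives no credit for gains that decoder estimation error can explain.

For functions $f,g$, a tolerance $\tau\ge0$ and labelled points $(x_i,y_i)_{i\le N}$, the evidence for $g$ against $f$ is

$$S_\tau(f,g)=\sum_{i=1}^Nu(x_i)\Big(y_i-\frac{f(x_i)+g(x_i)}2\Big),\qquad u=\operatorname{sgn}(g-f)\,(|g-f|-2\tau)_+ . \tag{3}$$

It satisfies $S_\tau(g,f)=-S_\tau(f,g)$. Moreover, $2S_0(f,g)$ is the squared loss of $f$ minus that of $g$.

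> **Algorithm 1 (Tolerant MFQI).** Choose $\eta\in(0,1]$, by default $\eta=1/(TH)$. Set
> $$\iota=\log(2|\Psi|^2/\eta),\qquad\rho=24\sqrt{\iota/N},\qquad\theta=3N\rho^2 .$$
> Set $\tau_t=\sqrt{\kappa_t}\,\rho$ for $t\in K$, and $\tau_t=0$ otherwise. Split the episodes of each task into two halves.
>
> 1. **Fit.** For each $\phi$ and $t$, put $Q^\phi_{t,H+1}=0$. For $h=H,\dots,1$, label the stage-$h$ tuples by $y^\phi=r+\max_aQ^\phi_{t,h+1}(s',a)$. For each $\psi\in\Phi$, let $G^{\phi,\psi}_{t,h}$ be a least-squares fit to these labels over $\{f_{\psi,w}:w\in\Psi\}$, on the first half. Put $Q^\phi_{t,h}=G^{\phi,\phi}_{t,h}$.
> 2. **Compare.** On the second half, with labels $y^\phi$, compute $S=S_{\tau_t}(Q^\phi_{t,h},G^{\phi,\psi}_{t,h})$. Put $Z_{t,h}(\phi,\psi)=S$ if $t\in K$, and $Z_{t,h}(\phi,\psi)=(S-\theta)_+$ otherwise.
> 3. **Select.** Return $\hat\phi\in\arg\min_\phi\max_\psi\sum_{t,h}Z_{t,h}(\phi,\psi)$ and $\hat Q=Q^{\hat\phi}$.

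The output is one encoder with task-specific decoders. The algorithm uses neither $\lambda_t$, $\mathcal E_t$ nor a confidence level. It enumerates $\Phi$, so our claims are statistical and not computational.

### 4.2 Theoretical Results

We measure how far a function exceeds $j$ times the tolerance by

$$D^{(j)}_{t,h}(g)=\begin{cases}\|(|g|-j\tau_t)_+\|_{t,h},&t\in K,\\ (\|g\|_{t,h}-j\rho)_+,&t\notin K.\end{cases}$$

**Theorem 1.** *Let $\delta\in(0,1)$, and put*

$$L=\eta TH+\chi\log\frac{3|\Phi|}\delta,\qquad R=\frac Ln+H\sum_{t=1}^T\mathcal E_t^2 .$$

*With probability at least $1-\delta$, the following hold together.*

*(a) For every $\phi\in\Phi$,*

$$\sum_{t,h}D^{(1)}_{t,h}\big(G^{\phi,\phi^*}_{t,h}-\mathcal B_h^tQ^\phi_{t,h+1}\big)^2\le CR .$$

*(b) The Bellman residuals of the output satisfy*

$$\sum_{t,h}D^{(8)}_{t,h}\big(\hat Q_{t,h}-\mathcal B_h^t\hat Q_{t,h+1}\big)^2\le CR .$$

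*(c) With $\varepsilon_t=16H\rho\sqrt{\kappa_t}\lesssim H\sqrt{\kappa_t\iota/n}$,*

$$\boxed{\ \sum_{t=1}^T\frac{(\Delta_t-\varepsilon_t)_+^2}{\lambda_t}\le C\Big(\frac{HL}n+H^2\sum_{t=1}^T\mathcal E_t^2\Big).\ }$$

**Corollary 1.** *Suppose $\kappa_t\le\kappa\le\lambda$ and $\lambda_t\le\lambda$ for all $t$. Each statement holds with probability at least $1-\delta$.*

*(i) Under completeness and with the default $\eta$, simultaneously for all $k\in[T]$,*

$$\Delta^{[k]}\lesssim H\sqrt{\frac{\kappa\log(2|\Psi|TH)}n}+\sqrt{\frac{\chi H\lambda\log(3|\Phi|/\delta)}{nk}} .$$

*(ii) If in addition $K=\emptyset$, at most $C\log(3|\Phi|/\delta)$ tasks have $\Delta_t>2\varepsilon_t$.*

*(iii) If $\mathcal E_t\le\mathcal E$ for all $t$ and $\eta=\kappa/\lambda$, then*

$$\Delta^{[T]}\lesssim H\sqrt{\frac{\kappa\log(2|\Psi|\lambda/\kappa)}n}+\sqrt{\frac{\chi H\lambda\log(3|\Phi|/\delta)}{nT}}+H\sqrt\lambda\,\mathcal E .$$

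**Remarks.** Part (a) says that $\phi^*$ predicts the backups of every candidate to within the tolerance, apart from a small total excess. Part (b) transfers this property to the selected encoder. Part (c) propagates it over the horizon, one task at a time.

The threshold $\varepsilon_t$ is the usual guarantee for fitted Q-iteration with $\phi^*$ given. Under completeness and with the default $\eta$, the right side of (c) does not depend on $T$. At $k=1$, Corollary 1(i) shows that every task keeps the single-task rate, up to a logarithm in $T$. Corollary 1(iii) is the direct replacement for (1), and it can be small when $n\ll\lambda$. All proofs are in the appendix.

### 4.3 Infinite Hypothesis Sets and Downstream Tasks

Suppose $\|\phi(x)\|_2,\|w\|_2\le1$ and $K=\emptyset$. Infinite classes can be replaced by $\epsilon$-nets contained in them, taken in the supremum norm for $\Phi$. This raises each $\mathcal E_t$ by at most $2\epsilon$. With $\epsilon=(nTH)^{-1/2}$ the added term in $R$ is $O(1/n)$, so Theorem 1 holds with covering numbers in place of cardinalities. If $\Psi$ is the unit ball of $\mathbb R^d$, the default $\iota$ is $O(d\log(nTH))$.

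The task-wise bound also gives transfer without a diversity condition.

**Corollary 2.** *Let the tasks and their sampling schemes be i.i.d., with $\mathcal E_t=0$ and $\lambda_t\le\lambda$ almost surely. Take either $K=[T]$ with $\kappa_t=\kappa$, or $K=\emptyset$ and $\kappa=\lambda$. Use the default $\eta$. On a fresh task, compute $Q^{\hat\phi}$ as in Step 1 from $N$ episodes. With probability at least $1-2\delta$ over the upstream data,*

$$\Pr\big(\Delta_{\rm new}>32H\rho\sqrt\kappa\big)\lesssim\Big(1+\frac{\chi\lambda}{H\kappa\iota}\Big)\frac{\log(3|\Phi|/\delta)}T .$$

### 4.4 Bounds under Non-Realisability

Theorem 1 does not assume realizability. Its approximation term can also be made task-wise. For $t\notin K$, take any guess $\bar{\mathcal E}_t\ge0$. Replace $\rho$ by $\rho_t=\rho+4\bar{\mathcal E}_t$ in that task's $\theta$, $D^{(j)}_{t,h}$ and $\varepsilon_t$. Then Theorem 1 holds with $\mathcal E_t$ replaced by $(\mathcal E_t-\bar{\mathcal E}_t)_+$, as shown in Appendix C. With a valid guess, a misspecified task affects only its own guarantee.

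## 5 Tightness of the Scaling

**Limits for every algorithm.** The dependence on the horizon, coverage, sample size and number of tasks is necessary.

**Theorem 2.** *Let $H\ge3$, $12\le\kappa\le\lambda$, $M_\Phi,M_\Psi\ge2$ and $k\in[T]$. For every algorithm there is an instance with $\chi=1$, $|\Phi|\le M_\Phi$ and $|\Psi|\le M_\Psi$, in which every task has $\mathcal E_t=0$, $\lambda_t\le\lambda$ and satisfies (2) with $\kappa_t=\kappa$, such that*

$$\mathbb E\,\Delta^{[k]}\ge c\min\Big\{1,\ H\sqrt{\frac{\kappa\log M_\Psi}n}+\sqrt{\frac{H\lambda\log M_\Phi}{nk}}\Big\}.$$

Algorithm 1 does not depend on $\delta$, so Corollary 1(i) integrates to a bound in expectation. Whenever the rate is below one, the two bounds differ only by $\log(|\Psi|TH)$ versus $\log|\Psi|$. They match up to constants when $|\Psi|\ge TH$. Taking $\kappa=\lambda$ settles the problem without condition (2) in the same sense. We do not claim that the powers of $H$ are optimal for trajectory data.

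**Limits for MFQI.** At each stage, MFQI minimizes the pooled squared loss over $(\phi,w_1,\dots,w_T)$.

**Theorem 3.** *Let $n\ge8$, $\lambda\ge12$ and $k\in[T]$. There is an instance with $H=3$, $|\Phi|=|\Psi|=2$ and behavior-policy data, in which every task has $\mathcal E_t=0$, $\lambda_t\le\lambda$ and satisfies (2) with $\kappa_t=1$. On it, with probability at least $1-C/T$, MFQI has*

$$\Delta^{[k]}\ge\frac1{12}\min\Big\{1,\sqrt{\frac{\lambda T}{nk}}\Big\}.$$

On the same instance, Algorithm 1 has expected error $O\big(\sqrt{\log(2T)/n}+\sqrt{\lambda/(nk)}\big)$. For $k=1$, MFQI suffers constant error once $T$ is large and exceeds $n/\lambda$. For $k=T$, its error remains of order $\min\{1,\sqrt{\lambda/n}\}$ however many tasks are pooled.

## 6 Conclusion

Selecting the encoder by tolerant comparisons turns a task-averaged guarantee into a task-wise one. Under completeness, the cost of not knowing the encoder is paid once in total. When the true features are well covered, so is the cost of distribution shift. The table compares the rates under completeness, omitting constants, confidence terms and truncation at one.

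| Result | Tasks controlled | Error |
|---|---|---|
| MFQI, as stated in [1] | average | $H^2\lambda\sqrt{(\log\lvert\Psi\rvert+T^{-1}\log\lvert\Phi\rvert)/n}$ |
| Arguments of [3, 4] on $\Phi\times\Psi^T$ | average | $H\sqrt{\lambda(\log\lvert\Psi\rvert+T^{-1}\log\lvert\Phi\rvert)/n}$ |
| Algorithm 1 | worst $k$, all $k$ | $H\sqrt{\kappa\log(\lvert\Psi\rvert TH)/n}+\sqrt{\chi H\lambda\log\lvert\Phi\rvert/(nk)}$ |
| Lower bound, any algorithm, $\chi=1$ | worst $k$ | $H\sqrt{\kappa\log\lvert\Psi\rvert/n}+\sqrt{H\lambda\log\lvert\Phi\rvert/(nk)}$ |
| Lower bound, MFQI | worst $k$ | $\sqrt{\lambda T/(nk)}$ |

## A Proof of Theorem 1a

We first prove two lemmas.

**Lemma 1.** *Let $(x_i,y_i)_{i\le N}$ be i.i.d., with $y_i\in[-1,2]$ and $m(x)=\mathbb E[y\mid x]$. Let $f,g$ be fixed functions with values in $[-1,1]$. Take $u$ as in (3), and put $\xi=(|f-m|-\tau)_+$. Then, with $L_2$ norms under the law of $x$,*

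$$X=\tfrac1{72}\Big(S_\tau(f,g)+\tfrac N8\|u\|^2-N\|\xi\|^2\Big)\quad\text{satisfies}\quad\mathbb Ee^X\le1 .$$

*Proof.* Let $Y$ be one summand of (3). We have $u\,(g-f)=|u|(|u|+2\tau)$ and $|m-f|\le\tau+\xi$. Hence

$$\mathbb E[Y\mid x]=u(m-f)-\tfrac12u(g-f)\le|u|\xi-\tfrac12u^2\le\xi^2-\tfrac14u^2 .$$

Also $|Y|\le3|u|\le6$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{Y/72}\le1+\frac{\|\xi\|^2-\|u\|^2/4}{72}+\frac{9\|u\|^2}{72^2}\le\exp\Big(\frac{\|\xi\|^2-\|u\|^2/8}{72}\Big).$$

Multiplying over the $N$ samples proves the claim. ∎

**Lemma 2.** *For each $(t,h)$, let $U_{t,h}$ be a function of the stage-$h$ tuples of task $t$, with $\mathbb Ee^{U_{t,h}}\le1+\eta$. Then $\sum_{t,h}U_{t,h}\le L$ with probability at least $1-\delta/(3|\Phi|)$.*

*Proof.* We have $\mathbb E\exp(\chi^{-1}\sum_{t,h}U_{t,h})\le(1+\eta)^{TH/\chi}$. For $\chi=1$ this follows from independence. For $\chi=H$ it follows from Hölder's inequality across stages and independence across tasks. Now apply Markov's inequality. ∎

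**Proof of (a).** Fix $\phi,t,h$. For $v\in\Psi$, let $f_v^\circ$ be a function $f_{\phi^*,w}$ within distance $\mathcal E_t$ of $\mathcal B_h^tf_{\phi,v}$. Label the first half by $r+\max_af_{\phi,v}(s',a)$, or by $r$ if $h=H$.

Let $X_{v,w}$ be the variable of Lemma 1 for these labels, with $\tau=0$, $f=f_v^\circ$ and $g=f_{\phi^*,w}$. Put

$$U_{t,h}=\big(\max_{v,w}X_{v,w}-\iota\big)_+ .$$

Then $\mathbb Ee^{U_{t,h}}\le1+|\Psi|^2e^{-\iota}\le1+\eta$. By Lemma 2 and a union bound, with probability at least $1-\delta/3$ we have $\sum_{t,h}U_{t,h}\le L$ for every $\phi$.

Now let $v$ be the decoder of $Q^\phi_{t,h+1}$, chosen arbitrarily if $h=H$. Write $G=G^{\phi,\phi^*}_{t,h}$ and $m=\mathcal B_h^tQ^\phi_{t,h+1}$. Since $G$ is a least-squares fit, $S_0(f_v^\circ,G)\ge0$. The definition of $X_{v,w}$ then gives

$$\|G-f_v^\circ\|_{t,h}^2\le8\mathcal E_t^2+\frac{576(\iota+U_{t,h})}N\le\Big(\rho+3\mathcal E_t+24\sqrt{U_{t,h}/N}\Big)^2 .$$

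Let $g_1$ be $G-f_v^\circ$, scaled down to norm $\rho$ if its norm exceeds $\rho$. Then

$$G-m=g_1+g_2,\qquad\|g_1\|_{t,h}\le\rho,\qquad\|g_2\|_{t,h}\le4\mathcal E_t+24\sqrt{U_{t,h}/N}. \tag{4}$$

If $t\in K$, condition (2) gives $|g_1|\le\tau_t$ almost surely. So for every $t$ we have $D^{(1)}_{t,h}(G-m)\le\|g_2\|_{t,h}$. The sum of squares is at most $32H\sum_t\mathcal E_t^2+1152L/N\le CR$. ∎

## B Proof of Theorem 1b

Condition on first halves for which (a) holds. All fitted functions are now fixed, and the second halves are independent of them. Consider $2|\Phi|$ comparisons:

- **Type I**, one for each $\psi$: labels $y^{\phi^*}$, with $f=Q^{\phi^*}_{t,h}=G^{\phi^*,\phi^*}_{t,h}$ and $g=G^{\phi^*,\psi}_{t,h}$.
- **Type II**, one for each $\phi$: labels $y^\phi$, with $f=G^{\phi,\phi^*}_{t,h}$ and $g=Q^\phi_{t,h}$.

In each comparison, let $m$ be the conditional mean of the labels, and put $d_{t,h}=D^{(1)}_{t,h}(f-m)$. By (a), $\sum_{t,h}d_{t,h}^2\le CR$.

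Let $X_{t,h}$ be the variable of Lemma 1 on the second half, with $\tau=\tau_t$. Put $U'_{t,h}=X_{t,h}$ for $t\in K$, and $U'_{t,h}=(X_{t,h}-\iota)_+$ otherwise. In both cases $\mathbb Ee^{U'_{t,h}}\le1+\eta$. By Lemma 2, with probability at least $1-2\delta/3$ we have $\sum_{t,h}U'_{t,h}\le L$ in all the comparisons.

Work on this event and define $A_{t,h}=72U'_{t,h}+2Nd_{t,h}^2$. Then $\sum_{t,h}A_{t,h}\le CnR$, and $A_{t,h}\ge0$ for $t\notin K$. We claim that

$$S_{\tau_t}(f,g)+\tfrac N8\|u\|_{t,h}^2\le A_{t,h}+\theta\,\mathbf 1\{t\notin K\}. \tag{5}$$

The left side equals $72X_{t,h}+N\|\xi\|_{t,h}^2$. For $t\in K$ we have $\|\xi\|_{t,h}=d_{t,h}$, which gives (5). For $t\notin K$ we have $\|\xi\|_{t,h}\le\rho+d_{t,h}$. The left side is then at most $A_{t,h}+72\iota+2N\rho^2$, and $72\iota\le N\rho^2$. This proves (5).

**The reference encoder has a small score.** In Type I, (5) gives $Z_{t,h}(\phi^*,\psi)\le A_{t,h}$ for every $t$. The selection rule therefore yields

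$$\sum_{t,h}Z_{t,h}(\hat\phi,\phi^*)\le\max_\psi\sum_{t,h}Z_{t,h}(\phi^*,\psi)\le CnR .$$

**A small score forces small residuals.** Take Type II with $\phi=\hat\phi$, and put $W_{t,h}=Z_{t,h}(\hat\phi,\phi^*)+A_{t,h}$. Then $\sum_{t,h}W_{t,h}\le CnR$. Here the algorithm computes $S_{\tau_t}(g,f)=-S_{\tau_t}(f,g)$, and the Bellman residual is $g-m$.

For $t\in K$, (5) gives $\|u\|_{t,h}^2\le8W_{t,h}/N$, so $W_{t,h}\ge0$. Pointwise, $|g-m|\le3\tau_t+|u|+\xi$.

For $t\notin K$, we have $W_{t,h}\ge0$ and $u=g-f$. Since $S_0(g,f)\le Z_{t,h}(\hat\phi,\phi^*)+\theta$, inequality (5) gives $\|u\|_{t,h}^2\le48\rho^2+8W_{t,h}/N$. Also $\|g-m\|_{t,h}\le\|u\|_{t,h}+\rho+d_{t,h}$.

In both cases,

$$D^{(8)}_{t,h}(g-m)\le\sqrt{8W_{t,h}/N}+d_{t,h}.$$

Squaring and summing proves (b). The total failure probability is at most $\delta$. ∎

## C Proof of Theorem 1c

Fix $t$ and drop it from the value functions. Put $e_h=\hat Q_h-\mathcal B_h\hat Q_{h+1}$ and $B=\sup_\pi\sum_h\mathbb E_{\mu_h^\pi}|e_h|$. We use the standard telescoping argument, as in [4]. For every policy $\pi$,

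$$(Q_h^\pi-\hat Q_h)(x)\le-e_h(x)+\mathbb E\big[(Q_{h+1}^\pi-\hat Q_{h+1})(s',\pi_{h+1}(s'))\mid x\big],$$

with equality for $\pi=\hat\pi$. Unrolling from any $(s_1,a)$ gives

$$Q_1^*-\hat Q_1\le B,\qquad\hat Q_1-Q_1^*\le\hat Q_1-Q_1^{\hat\pi}\le B .$$

Hence $V_1^*(s_1)\le\max_a\hat Q_1(s_1,a)+B\le V_1^{\hat\pi}(s_1)+2B$, and so $\Delta_t\le2B$.

Every function $g$ satisfies $\mathbb E_{\mu_h^\pi}|g|\le\sqrt{\lambda_t}\|g\|_{t,h}$. Apply this to $(|e_h|-8\tau_t)_+$ if $t\in K$, and to $e_h$ otherwise. In both cases,

$$\mathbb E_{\mu_h^\pi}|e_h|\le8\rho\sqrt{\kappa_t}+\sqrt{\lambda_t}\,D^{(8)}_{t,h}(e_h).$$

By Cauchy–Schwarz,

$$\frac{(\Delta_t-\varepsilon_t)_+^2}{\lambda_t}\le4H\sum_hD^{(8)}_{t,h}(e_h)^2 .$$

Summing over $t$ and using (b) proves (c). ∎

**The variant of Section 4.4.** With tolerance $\rho_t$, equation (4) gives

$$D^{(1)}_{t,h}(G-m)\le4(\mathcal E_t-\bar{\mathcal E}_t)_++24\sqrt{U_{t,h}/N}.$$

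This proves (a). The proofs of (b) and (c) use the size of the tolerance only through $72\iota\le N\rho_t^2$, which still holds. ∎

## D Proofs of the Corollaries

**Corollary 1.** By (c) and Cauchy–Schwarz,

$$\Delta^{[k]}\le\max_t\varepsilon_t+\sqrt{C\lambda HR/k}.$$

For the default $\eta$ we have $L\le2\chi\log(3|\Phi|/\delta)$, which gives (i).

For (ii), each task with $\Delta_t>2\varepsilon_t$ contributes at least $\varepsilon_t^2/\lambda_t\ge H^2/n$ to the left side of (c). The right side is at most $CH^2\log(3|\Phi|/\delta)/n$.

For (iii), take $k=T$. The term $\eta TH$ in $L$ contributes $O(H\sqrt{\kappa/n})$. ∎

**Corollary 2.** Say that $\phi$ *fails* on a task if $Q^\phi$ has error above $32H\rho\sqrt\kappa$ there. Let $F_\phi$ count its upstream failures. Applying (c) conditionally on the tasks gives $F_{\hat\phi}\lesssim\lambda L/(H\kappa\iota)$ with probability at least $1-\delta$.

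For fixed $\phi$, the count $F_\phi$ is binomial with parameters $T$ and $p_\phi$, where $p_\phi$ is the failure probability on a fresh task. Thus $\mathbb Ee^{-F_\phi}\le e^{-Tp_\phi/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$Tp_\phi\le2F_\phi+2\log(|\Phi|/\delta)\quad\text{for all }\phi .$$

Taking $\phi=\hat\phi$ completes the proof. ∎

## E Proof of Theorem 2

The construction adapts the hidden exit rate of [7]. Its parameters are integers $M\ge2$ and $J\ge1$, and reals $q\in(0,1/3]$ and $\alpha\in(0,1/(2H)]$.

**States.** The actions are $0,+1,-1$. States are layered, so each carries its stage index. Stage 1 contains only $s_1$. Each later stage contains the states *win* and *lose*, and *live* states $(j,z,b)\in\{\pm1\}^M\times[J]\times\{0,1\}$.

Draw hidden fair bits $\sigma_1,\dots,\sigma_J$. A live state has exit rate $p=1/H$ if $b=\sigma_z$, and $p=1/2$ otherwise. A *live entry* is a live state with $j,z$ uniform and $b=\sigma_z$.

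**Dynamics and rewards.** From $s_1$, a *hard* task moves to a live entry, and an *easy* task moves to win or lose with equal probability. Win and lose are absorbing.

Each stage $2\le h<H$ of task $t$ has an index $i=i_{t,h}\in[M]$. At a live state, action $a$ leads to win with probability $p/2+aj_i\alpha$, to lose with probability $p/2-aj_i\alpha$, and otherwise to a live entry.

At stages $2\le h<H$, win and lose pay $\alpha/2$. At stage $H$, the rewards of win, lose and live states are $1/2$, $0$ and $1/4$. All other rewards vanish.

**Values.** Put $c_h=(H-h)\alpha/2$. By backward induction, the optimal values of win, lose and live states are $1/2+c_h$, $c_h$ and $1/4+c_h$. Moreover $Q_1^*=1/4+c_2$ in both kinds of task, and for $2\le h<H$,

$$Q_h^*((j,z,b),a)=\tfrac14+c_{h+1}+aj_i\alpha/2,$$

whatever the exit rate. Let $F_i$ be the function $Q^*$ when every index equals $i$. It takes values in $[0,1]$ and does not depend on $\sigma$. All the $F_i$ have the same maximum over actions. So on layer $h$, the backup of each of them is $Q_h^{*,t}$.

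**Sampling.** At stage 1 the action is uniform. At later stages, an easy task samples uniformly from $\{\text{win},\text{lose}\}\times\mathcal A$. A hard task does the same with probability $1/2$. Otherwise it samples a uniform live state, and the actions $+1,-1,0$ with probabilities $q,q,1-2q$. A live entry has density at most $2$ relative to a uniform live state. Hence $\lambda_t\le4/q$.

**Two families.** In both families, $k$ tasks are hard and the rest are easy, and $\mathcal E_t=0$.

1. *Unknown encoder.* Take $M=M_\Phi$, $q=4/\lambda$, a single decoder, and one encoder for each $F_i$. All indices equal one uniform draw, which determines $\phi^*$. Condition (2) holds trivially. The index affects at most $N_0=nkH$ tuples.
2. *Unknown decoders.* Take $M=M_\Psi$, $q=4/\kappa$, a single encoder, and one decoder for each $F_i$. The indices are independent and uniform. Under $\mu_h^t$, the function $|F_i-F_{i'}|$ either vanishes or is $\alpha$ times the indicator of a set of mass $q/2$. So (2) holds. Each index affects at most $N_0=n$ tuples.

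In either family, set

$$\alpha=\min\Big\{\frac1{2H},\sqrt{\frac{\log M}{32N_0q}}\Big\}.$$

**Reduction to testing.** In a hard task, every policy is live at each stage $h\ge2$ with probability at least $1/e$. Given this, its state is a live entry. Any action other than $j_i$ has gap at least $\alpha/2$. Suboptimality is the expected sum of gaps, so

$$\mathbb E\Delta_t\ge\frac\alpha{2e}\sum_{h=2}^{H-1}\Pr\big(\hat\pi_{t,h}(s)\ne j_{i_{t,h}}\big), \tag{6}$$

where $s=(j,z,b)$ is a fresh live entry. Expectations include the indices and $\sigma$.

Fix $t$ and $h$. Draw in advance two labels $z$ for each of the $nTH$ tuples, and one for $s$. If these labels are distinct, each bit $\sigma_z$ is used at most once and can be replaced by a fresh coin.

The indices, the data and $s$ can therefore be coupled with an *ideal* experiment, except on an event of probability at most $(2nTH+1)^2/J$. In the ideal experiment every exit rate is $\bar p=\frac12(\frac1H+\frac12)\ge\frac14$, and live entries are independent uniform live states. Choose $J$ so that the coupling fails with probability at most $1/200$.

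**The ideal experiment.** In family 2, condition on the other indices. Let $P_i$ be the law of the data when $i_{t,h}=i$. Let $P_0$ be the law with the terms $\pm aj_i\alpha$ removed from the tuples that this index affects.

For one such tuple, the likelihood ratio has second moment at most $1+4q\alpha^2/\bar p\le1+16q\alpha^2$. Hence

$$\mathbb E_0(dP_i/dP_0)^2\le e^{16N_0q\alpha^2}\le\sqrt M .$$

By Cauchy–Schwarz, any estimator $\hat i$ succeeds with probability

$$\frac1M\sum_iP_i(\hat i=i)\le\frac{M^{1/4}}M\sum_i\sqrt{P_0(\hat i=i)}\le M^{-1/4}\le2^{-1/4}.$$

Let $\ell(i)$ be the fraction of live states at which $\hat\pi_{t,h}\ne j_i$. For $i\ne i'$ we have $\ell(i)+\ell(i')\ge1/2$. Taking $\hat i\in\arg\min\ell$ shows that $\mathbb E\,\ell(i_{t,h})\ge(1-2^{-1/4})/4$.

Subtracting $1/200$, each probability in (6) is at least $1/30$. So $\mathbb E\Delta_t\ge cH\alpha$ for each of the $k$ hard tasks, and $\mathbb E\Delta^{[k]}\ge cH\alpha$. Some fixed choice of the indices and $\sigma$ attains this bound. The two families give the two terms of the theorem, and the larger term is at least half their sum. ∎

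## F Proof of Theorem 3

Put $\beta=1/(6\sqrt n)$ and $\gamma=\frac1{24}\min\{1,\sqrt{\lambda T/(nk)}\}$.

**Instance.** The actions are $0,+1,-1$. From $s_1$, tasks $t\le k$ move to a state $s_L$, and the other tasks move to $s_R$. At either state, action $a$ leads to win with probability $p(a)$ and to lose otherwise, where $p(0)=1/4$ and $p(\pm1)=1/2\pm\gamma$. The only reward is $1$, paid at win in stage 3.

At stage 2 the behavior policy plays each of $\pm1$ with probability $1/\lambda$. At the other stages it is uniform. Every stage-3 pair then has probability at least $1/12$, so $\lambda_t\le\lambda$.

There are two decoders, $w_+$ and $w_-$. Under $\phi^*$, both give $Q^*$. Under the other encoder $\phi'$, they give $Q^*$ with two changes at stage 2:

- the value of action $0$ becomes $1/4\pm\beta$;
- the values of actions $+1$ and $-1$ are exchanged at $s_L$.

All candidates have the same maximum over actions, so $\mathcal E_t=0$. Condition (2) holds with $\kappa_t=1$.

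**MFQI selects $\phi'$.** At stage 2 the label is $y=\mathbf 1\{\text{win}\}$. In task $t$, let $n_t$ count the samples with $a=0$. Put

$$\zeta_t=\sum_{i:\,a_i=0}(y_i-\tfrac14),\qquad Y_t=\sum_{i:\,a_i\ne0}\big(4\gamma^2+4a_i\gamma(y_i-p(a_i))\big).$$

The minimal pooled loss under $\phi^*$, minus that under $\phi'$, is

$$\Gamma=\sum_{t=1}^T\big(2\beta|\zeta_t|-\beta^2n_t\big)-\sum_{t\le k}Y_t .$$

The variable $\zeta_t$ is a sum of $n$ i.i.d. centred terms bounded by $1$, each of variance $v=\frac3{16}(1-\frac2\lambda)\in[\frac18,\frac14]$. Since $nv\ge1$, we have $\mathbb E\zeta_t^4\le nv+3(nv)^2\le4(nv)^2$. Hölder's inequality gives

$$\mathbb E|\zeta_t|\ge\frac{(\mathbb E\zeta_t^2)^{3/2}}{(\mathbb E\zeta_t^4)^{1/2}}\ge\frac{\sqrt{nv}}2\ge\frac{\sqrt n}6 .$$

So each term of the first sum in $\Gamma$ has mean at least $1/36$. Its variance is at most $1$.

The second sum has mean $8k\gamma^2n/\lambda\le T/72$. Each sample contributes to it with probability $2/\lambda$, and by at most $5\gamma$ in absolute value. Its variance is therefore at most $50k\gamma^2n/\lambda\le T$.

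Thus $\mathbb E\Gamma\ge T/72$ and $\operatorname{Var}\Gamma\le4T$. By Chebyshev's inequality, $\Gamma>0$ with probability at least $1-C/T$. On that event MFQI selects $\phi'$ at stage 2 and plays $-1$ at $s_L$. Each of the first $k$ tasks then has suboptimality $2\gamma$. ∎
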